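\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Gra}{Gra}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Sharp ergodic lower bounds for inertial inexact proximal-point algorithms of Solodov--Svaiter type with an application to matrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

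\begin{abstract}
The hybrid proximal extragradient method has an $O(1/N)$ ergodic rate. We show that the projection step by which Solodov and Svaiter force strong convergence destroys this rate. Our main bound covers the inertial algorithm of Alves, Navarro Caballero, Geremia and Marcavillaca, and every variant that keeps a fixed number of recent half-spaces and extrapolates, with arbitrary real coefficients, from the initial point and a fixed number of recent iterates. For any relative-error tolerance $\sigma>0$, worst-case errors and stepsizes in a compact subinterval of $(0,\infty)$, every average of the first $N$ iterates can have a gap of order $1/\sqrt N$ on a convex problem of fixed dimension. Under the same conditions, reducing the distance to the solution by a small factor $\rho$ takes order $\kappa^2/\rho$ iterations on a quadratic with condition number $\kappa$. Both orders are optimal. For the strongly convergent variants of the Korpelevich and Tseng methods with ordinary inertia and $\sup_k\alpha_k<1$, we obtain the $1/\sqrt N$ lower bound on $3\times3$ matrix games, with no adversarial errors.

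\medskip\noindent
2000 Mathematics Subject Classification: 47H05, 90C33, 90C60.
\end{abstract}

\section{Introduction}

Let $T$ be a maximal monotone operator on a real Hilbert space $\Ha$ for which the \emph{monotone inclusion problem}
\begin{equation}\label{eq:prob}
0\in T(x)
\end{equation}
has a solution. Relative-error proximal-point (PP) methods for \eqref{eq:prob} choose a point $w_k$ and a stepsize $\lambda_k>0$, and obtain a triple $(y_k,v_k,\varepsilon_k)$ such that
\begin{equation}\label{eq:err}
v_k\in T^{\varepsilon_k}(y_k),\qquad
\norm{\lambda_kv_k+y_k-w_k}^2+2\lambda_k\varepsilon_k\le\sigma^2\big(\norm{\lambda_kv_k}^2+\norm{y_k-w_k}^2\big),
\end{equation}
where $\sigma\in[0,1)$. The hybrid proximal extragradient (HPE) method \cite{SS99} omits the term $\norm{\lambda_kv_k}^2$ on the right and sets $w_{k+1}=w_k-\lambda_kv_k$. It has two complexity bounds \cite{MS10}: a \emph{pointwise} bound $O(1/\sqrt k)$ for the best triple, and an \emph{ergodic} bound $O(1/k)$ for averages. The second gives the $O(1/k)$ duality gap of the Korpelevich and Tseng methods \cite{MS10,MS11,Nem04}. It also holds for an inertial under-relaxed HPE method \cite{AM20}.

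To obtain strong convergence, Solodov and Svaiter \cite{SS00} project the initial point onto two half-spaces. Alves, Navarro Caballero, Geremia and Marcavillaca \cite[Algorithm 1]{ANGM} combine this step with \eqref{eq:err} and with two inertial parameters $\alpha_k,\beta_k\ge0$:
\begin{equation}\label{eq:source}
w_k=x_0+(1+\beta_k)\big(x_k+\alpha_k(x_k-x_{k-1})-x_0\big),\qquad x_{k+1}=P_{H_k\cap W_k}(x_0),
\end{equation}
where $x_{-1}=x_0$ and
\begin{equation}\label{eq:HW}
H_k=\{z\mid\inner{z-y_k}{v_k}\le\varepsilon_k\},\qquad W_k=\{z\mid\inner{z-x_k}{x_0-x_k}\le0\}.
\end{equation}
For bounded $\{\alpha_k\}$, square-summable $\{\beta_k\}$ and stepsizes bounded away from zero, they prove strong convergence and the pointwise bound $O(1/\sqrt k)$. Judged by that bound, strong convergence comes at no cost. They give no ergodic bound, however. One may hope to recover the rate $O(1/k)$ by suitable weights, or by using the unusual freedom in the inertial parameters. We show that this is impossible in the worst case when $\sigma>0$.

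\medskip\noindent
{\bf Main contributions.}
\begin{itemize}
\item[(i)] Algorithm 1 below extends \eqref{eq:source}. It allows any $w_k$ in the affine hull of $x_0,x_{k-m},\dots,x_k$, and it may retain the last $m$ half-spaces. Let $\sigma>0$ and let the stepsizes range over a compact subinterval of $(0,\infty)$. For each $N$, Theorem \ref{th:erg} gives a convex function on $\R^{2m+5}$ and an inexact solver for which every affine combination of the first $N$ iterates has gap $\Omega(1/\sqrt N)$. The bound holds even if the parameters are chosen with full knowledge of the problem.
\item[(ii)] Under the same conditions, Theorem \ref{th:quad} gives a quadratic with condition number $\kappa$ on which the distance to the solution is $\Omega(\min\{1,\kappa^2/k\})$ at every iteration $k$. Thus the method needs order $\kappa^2$ iterations to make the progress that the HPE method makes in $O(\kappa)$. The orders in (i) and (ii) are already attained without inertia or extra half-spaces (Proposition \ref{pr:upper}).
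\item[(iii)] Theorem \ref{th:game} concerns the Korpelevich and Tseng variants \cite[Algorithms 2 and 3]{ANGM}, whose triples are given by explicit formulas. For $\beta_k\equiv0$ and any prescribed sequence with $\sup_k\alpha_k<1$, every average of the first $N$ iterates has duality gap $\Omega(1/\sqrt N)$ on a suitable $3\times3$ matrix game.
\end{itemize}

\noindent
{\bf Most related works.} The projection in \eqref{eq:source} goes back to Haugazeau \cite{Hau68}; see also \cite{BC01}. The closest lower bounds we know are those of Pang \cite{Pan15} for best approximation problems. He proves an $O(1/k)$ rate for the objective value in Haugazeau's algorithm under linear regularity, gives examples attaining that order, and shows that convergence can be arbitrarily slow without regularity. These results do not address ergodic bounds for proximal steps or arbitrary extrapolation. For ADMM, Chen \emph{et al.}\ \cite{CSYZZ} show that the KKT residual of the average can be of order $1/\sqrt N$, while the gap remains $O(1/N)$. Here the gap itself is slow.

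Other ways of using $x_0$ do not suffer this loss. Anchoring by convex combinations gives an $O(1/k)$ residual under a relative-error criterion \cite{JY26}. For convex minimization, the restricted-memory level method \cite{BN05} uses a projection similar to \eqref{eq:source}, and Lan \cite{Lan15} accelerates it with auxiliary sequences that depend on the whole history. These methods are not instances of Algorithm 1. Our use of new orthogonal directions follows the resisting-oracle idea of Nemirovski and Yudin \cite{NY83}.

\medskip\noindent
{\bf Organization of the paper.} Section \ref{sec:pre} defines the gap and records upper bounds. Section \ref{sec:main} proves the lower bounds for Algorithm 1, and Section \ref{sec:game} treats matrix games. Two elementary facts are proved in the appendix.

\subsection{General notation}
The graph of $T$ is $\Gra T$. For $\varepsilon\ge0$, the inclusion $v\in T^\varepsilon(y)$ means that $\inner{v-u}{y-z}\ge-\varepsilon$ for all $(z,u)\in\Gra T$. We write $P_X$ for the projection onto a closed convex set $X$, and $\aff$ and $\conv$ for affine and convex hulls. The distance from $x_0$ to $\mathcal S=T^{-1}(0)$ is $d_0$, and $r_k=\norm{x_k-x_0}$.

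\section{Preliminaries and basic results}\label{sec:pre}

We measure accuracy by the restricted gap (cf.\ \cite{Nes07})
\[
\gap(y)=\sup\{\inner{u}{y-z}\mid(z,u)\in\Gra T,\ \norm{z-x_0}\le2d_0\}.
\]
A lower bound on this quantity carries over to the other usual measures. If $T=\partial g$, then $\gap(y)\le g(y)-\min g$. For a matrix game and a feasible $y$, it is at most the duality gap of $y$. Moreover,
\begin{equation}\label{eq:cert}
v\in T^\varepsilon(y)\quad\Longrightarrow\quad\gap(y)\le\varepsilon+\norm v\,(\norm{y-x_0}+2d_0).
\end{equation}
By \eqref{eq:cert} and the ergodic bounds of \cite{MS10}, the HPE averages have gap $O(d_0^2/(\lambda k))$ for a constant stepsize $\lambda$.

The following upper bounds will show that our lower bounds are sharp. The recursion in the proof of (b) is that of \cite[Theorem 4.8]{Pan15}.

\begin{proposition}\label{pr:upper}
Consider \eqref{eq:err}--\eqref{eq:HW} with $\lambda_k\ge\lambda>0$, and let $k\ge1$.
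\begin{enumerate}[label=\emph{(\alph*)}]
\item If $\sup_j\alpha_j$ and $\sum_j\beta_j^2$ are finite, then $\min_{j\le k}\gap(y_j)\le Cd_0^2/(\lambda\sqrt k)$, where $C$ depends only on these two numbers and on $\sigma$.
\item Let $\alpha_j=\beta_j=\varepsilon_j=0$ for all $j$, and let $T$ be $(\lambda\kappa)^{-1}$-strongly monotone, $\kappa\ge1$, with zero $x^*$. Then
\[
\min_{j<2k}\norm{x_j-x^*}\le\frac{32\,\kappa^2d_0}{(1-\sigma^2)^2\,k}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
By \cite[Proposition 3.1]{ANGM}, we have $r_j^2+\norm{x_{j+1}-x_j}^2\le r_{j+1}^2\le d_0^2$ and
\begin{equation}\label{eq:cited}
\max\{\norm{\lambda_jv_j},\norm{w_j-y_j}\}\le2\norm{x_{j+1}-w_j}/(1-\sigma^2).
\end{equation}

(a) By \cite[Proposition 3.4(b)]{ANGM}, $\sum_j\norm{x_{j+1}-w_j}^2=O(d_0^2)$, so $\norm{y_j-x_0}=O(d_0)$. By \cite[Theorem 3.7]{ANGM}, some $j\le k$ has $\norm{v_j}=O(d_0/(\lambda\sqrt k))$ and $\varepsilon_j=O(d_0^2/(\lambda k))$. Now apply \eqref{eq:cert}.

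(b) Put $K=4\kappa/(1-\sigma^2)$ and $D_j=d_0^2-r_j^2$. Strong monotonicity and \eqref{eq:cited} give $\norm{x_j-x^*}\le K\norm{x_{j+1}-x_j}$. Since $D_j\le2d_0\norm{x_j-x^*}$,
\[
D_j-D_{j+1}\ge\norm{x_j-x^*}^2/K^2\ge D_j^2/(4K^2d_0^2).
\]
Hence $D_k\le4K^2d_0^2/k$. Summing the first inequality over $k\le j<2k$ proves the claim.
\end{proof}

\section{Lower bounds for inertial inexact proximal-point algorithms with limited memory}\label{sec:main}

Fix an integer $m\ge1$, a tolerance $\sigma\in(0,1)$ and numbers $0<\underline\lambda\le\overline\lambda$. We study the following scheme, in which $x_j=x_0$ for $j<0$ and $J_{-1}=\emptyset$.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1:} An inertial inexact PP scheme with memory $m$ for \eqref{eq:prob}

\smallskip
{\bf Input:} $x_0\in\Ha$. For $k=0,1,2,\dots$:
\begin{enumerate}[nosep]
\item Choose $w_k\in\aff\{x_0,x_{k-m},\dots,x_k\}$ and $\lambda_k\in[\underline\lambda,\overline\lambda]$.
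\item Obtain $(y_k,v_k,\varepsilon_k)$ satisfying \eqref{eq:err}, and define $H_k$ and $W_k$ by \eqref{eq:HW}.
\item Choose $J_k\subset J_{k-1}\cup\{k\}$ with $k\in J_k$ and $\min J_k\ge k-m$, and set
\[
x_{k+1}=P_{X_k}(x_0),\qquad X_k=W_k\cap\bigcap_{j\in J_k}H_j.
\]
\end{enumerate}}}

\medskip
Some comments on Algorithm 1 are in order.
\begin{enumerate}[label=(\roman*)]
\item Iteration \eqref{eq:source} is an instance with $m=1$ and $J_k=\{k\}$, for any real $\alpha_k,\beta_k$. Multi-step inertia, negative inertia and line searches over the coefficients are also allowed.
\item The iterates are well defined, and by Lemma \ref{lm:wd},
\begin{equation}\label{eq:basic}
\mathcal S\subset X_k\subset W_{k+1},\qquad r_k^2+\norm{x_{k+1}-x_k}^2\le r_{k+1}^2\le d_0^2.
\end{equation}
\item The point $x_k=P_{W_k}(x_0)$ lies in $H_j$ for all $j\in J_k\setminus\{k\}$. Hence $x_{k+1}=x_k$ exactly when $x_k\in H_k$. We then call iteration $k$ \emph{null}, and otherwise \emph{serious}.
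\end{enumerate}

\begin{definition}
A \emph{$\sigma$-solver} is a rule which, given the previous iterations and $(w_k,\lambda_k)$, returns a triple with
\begin{equation}\label{eq:solver}
\varepsilon_k=0,\qquad v_k\in T(y_k),\qquad\norm{\lambda_kv_k+y_k-w_k}\le\sigma\norm{y_k-w_k}.
\end{equation}
\end{definition}
Condition \eqref{eq:solver} implies both \eqref{eq:err} and the HPE criterion. So the errors used below are ones under which the HPE method keeps its ergodic rate.

\subsection{The operator and the solver}\label{subsec:solver}

By rescaling $T$ we may assume that $\overline\lambda=1$. Put $\gamma=\sigma\underline\lambda/6$. In the rest of this section, $C$ denotes positive constants that depend only on $\gamma$ and $m$. For $\kappa\ge1$ and $\mu=1/\kappa$, let
\begin{equation}\label{eq:T}
\Ha=\R^{2m+4},\qquad T=\diag(\mu,1,\dots,1),\qquad x_0=(1,1,0,\dots,0).
\end{equation}
Then $\mathcal S=\{0\}$ and $d_0=\sqrt2$. Let $e=(1,0,\dots,0)$ and write $z'=z-\inner ze e$, so that $\norm{z'}\le\norm{Tz}\le\norm z$. Let $U$ be the span of the last $2m+2$ coordinate vectors.

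The solver first tries to make the iteration null. If that fails, it forces a step with a substantial component in a new direction of $U$. As a result, the algorithm cannot extrapolate far along $e$ without making $w_k'$ large.

At iteration $k$ define
\[
\widehat y=(I+\lambda_kT)^{-1}w_k,\qquad\eta=\gamma\norm{T\widehat y},\qquad q=\widehat y\,'-x_k'/2,\qquad V(y)=\inner{Ty}{x_k-y}.
\]
Fix a unit vector $\bar q\perp e$ with $q=\norm q\bar q$. Fix also a unit vector $n_k\in U$ orthogonal to $x_{k-m},\dots,x_k$ and to the $v_j$ with $k-m\le j<k$, $j\ge0$. This is possible because there are at most $2m+1$ conditions. The vector $n_k$ is then orthogonal to $x_0$, $w_k$, $\widehat y$, $T\widehat y$ and $q$ as well. The solver returns
\begin{equation}\label{eq:rule}
y_k=\begin{cases}\widehat y+2\eta\bar q&\text{if }V(\widehat y+2\eta\bar q)\le0,\\ \widehat y+\eta n_k&\text{otherwise,}\end{cases}
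\qquad v_k=Ty_k,\qquad\varepsilon_k=0.
\end{equation}
In both cases $y_k=\widehat y+d$ with $Td=d$ and $\norm d\le2\eta$. Therefore
\[
\norm{\lambda_kv_k+y_k-w_k}=(1+\lambda_k)\norm d\le4\eta,\qquad
\norm{y_k-w_k}\ge\tfrac23\lambda_k\norm{T\widehat y}\ge4\eta/\sigma,
\]
so \eqref{eq:rule} is a $\sigma$-solver. Since $\gamma\le1/6$ and $Tw_k=(I+\lambda_kT)T\widehat y$, we also have
\begin{equation}\label{eq:comp}
\norm{v_k}\le2\eta/\gamma,\qquad\norm{w_k-y_k}\le2\norm{v_k},\qquad\norm{w_k'}\le\norm{Tw_k}\le3\norm{v_k}.
\end{equation}

\begin{proposition}\label{pr:serious}
If iteration $k$ is serious, then
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\norm{x_{k+1}-x_k}+\norm{x_k'}+\norm{x_{k+1}'}\le C|\inner{n_k}{x_{k+1}}|$;
\item $r_{k+1}^2-r_k^2\le C\norm{x_k-y_k}^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first case of \eqref{eq:rule} gives a null iteration, and it occurs whenever $\eta=0$. Hence $\eta>0$, $y_k=\widehat y+\eta n_k$ and $\inner{v_k}{n_k}=\eta$.

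(a) For $d\perp e$ we have $V(\widehat y+d)=V(\widehat y)-2\inner dq-\norm d^2$. Comparing the two candidates in \eqref{eq:rule} gives
\[
V(y_k)>\eta(4\norm q+3\eta)\ge\gamma\eta\norm{x_k'},
\]
where we used $\norm{x_k'}\le2\norm q+2\norm{\widehat y\,'}\le2\norm q+2\eta/\gamma$. Put $s=x_{k+1}-x_k$. Since $x_{k+1}\in H_k$,
\begin{equation}\label{eq:Vs}
V(y_k)\le\norm{v_k}\norm s\le2\eta\norm s/\gamma.
\end{equation}
Thus $\norm{x_k'}\le2\norm s/\gamma^2$, and it remains to bound $\norm s$.

The optimality conditions of the projection give $a,\nu_j\ge0$ with
\[
x_{k+1}-x_0=a(x_k-x_0)-\sum_{j\in J_k}\nu_jv_j,\qquad a\inner{x_k-x_0}s=0,\qquad\nu_j\inner{v_j}{x_{k+1}-y_j}=0.
\]
The inner product with $n_k$ yields $\inner{n_k}{x_{k+1}}=-\nu_k\eta$. Using $x_{k+1}\in W_k$, and $x_k\in H_j$ for $j\in J_k\setminus\{k\}$, we also get
\[
\norm s^2\le\inner{x_{k+1}-x_0}s=\sum_{j\in J_k}\nu_j\inner{v_j}{x_k-y_j}\le\nu_kV(y_k).
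\]
With \eqref{eq:Vs}, this gives $\norm s\le2|\inner{n_k}{x_{k+1}}|/\gamma$.

(b) By the choice of $n_k$, the point $x_k-(V(y_k)/\eta)n_k$ belongs to $X_k$. Hence
\[
r_{k+1}^2-r_k^2\le V(y_k)^2/\eta^2\le4\norm{x_k-y_k}^2/\gamma^2.\qedhere
\]
\end{proof}

The next proposition is where the arbitrary extrapolation coefficients are brought under control.

\begin{proposition}\label{pr:extra}
For each $k\ge0$ there is an index $j\ge0$ with $k-m\le j\le k$ such that
\[
\norm{w_k-x_j}\le C\norm{w_k'}\quad\text{and}\quad\norm{x_k-x_j}\le C\norm{x_k'}.
\]
\end{proposition}
\begin{proof}
If $x_k=x_0$, then all earlier iterates equal $x_0$ by \eqref{eq:basic}, and we take $j=k$. Otherwise, let $z_1,\dots,z_p=x_k$ be the distinct points other than $x_0$ among $x_{k-m},\dots,x_k$, in order of appearance. Here $p\le m+1$. We show that $x_j=z_1$ has the required properties.

Each $z_i$ was produced by a serious iteration $k_i$, which started from $z_{i-1}$ if $i\ge2$. Since $|\inner{n_{k_i}}{z_i}|\le\norm{z_i'}$, Proposition \ref{pr:serious}(a) gives $\norm{z_i-z_{i-1}}+\norm{z_{i-1}'}\le C\norm{z_i'}$ for $i\ge2$. Applying this at most $m$ times, we find
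\begin{equation}\label{eq:zi}
\norm{z_i-z_1}\le C\norm{z_i'}\qquad(1\le i\le p).
\end{equation}
The case $i=p$ is the second assertion.

Write $w_k=a_0x_0+\sum_{i\ge1}a_iz_i$ with $\sum_{i\ge0}a_i=1$. If $l<i$, then $z_l$ is one of $x_{k_i-m},\dots,x_{k_i}$, so it is orthogonal to $n_{k_i}$. Taking the inner product of $w_k$ with $n_{k_i}$ and using Proposition \ref{pr:serious}(a), we obtain
\[
|a_i|\norm{z_i'}\le C\Big(\norm{w_k'}+\sum_{l>i}|a_l|\norm{z_l'}\Big)\qquad(1\le i\le p).
\]
Downward induction on $i$ gives $\sum_{i\ge1}|a_i|\norm{z_i'}\le C\norm{w_k'}$. Since $\norm{x_0'}=1$, it follows that $|a_0|\le C\norm{w_k'}$ too. By \eqref{eq:basic} and \eqref{eq:zi},
\[
\norm{w_k-z_1}\le\sqrt2\,|a_0|+\sum_{i\ge1}|a_i|\norm{z_i-z_1}\le C\norm{w_k'}.\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:local}
The following statements hold:
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $0\le j\le k\le j+m$, then $\norm{x_{k+1}-x_j}^2+r_{k+1}^2-r_k^2\le C\norm{Tx_j}^2$.
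\item For all $k\ge0$, $\norm{x_k-y_k}\le C\norm{v_k}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Proposition \ref{pr:extra} and \eqref{eq:comp} give $\norm{x_k-y_k}\le C(\norm{Tx_k}+\norm{v_k})$. Suppose that iteration $k$ is serious, so that $\inner{v_k}{x_k-y_k}>0$. Since $T^2\preceq T$,
\[
\norm{Tx_k-v_k}^2\le\inner{Tx_k-v_k}{x_k-y_k}\le\norm{Tx_k}\norm{x_k-y_k}\le C\norm{Tx_k}(\norm{Tx_k}+\norm{v_k}).
\]
Hence $\norm{v_k}\le C\norm{Tx_k}$, and so $\norm{x_k-y_k}\le C\norm{Tx_k}$. By \eqref{eq:basic} and Proposition \ref{pr:serious}(b),
\[
\norm{x_{k+1}-x_k}^2\le r_{k+1}^2-r_k^2\le C\norm{Tx_k}^2.
\]
This also holds at null iterations, and it implies $\norm{Tx_{k+1}}\le C\norm{Tx_k}$. Applying both bounds at most $m+1$ times proves (a).

(b) Let $j$ be as in Proposition \ref{pr:extra}. By \eqref{eq:comp}, $\norm{y_k-x_j}\le C\norm{v_k}$, and therefore $\norm{Tx_j}\le C\norm{v_k}$. By (a), $\norm{x_k-x_j}\le C\norm{Tx_j}$. The triangle inequality completes the proof.
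\end{proof}

\subsection{Iteration-complexity analysis}

\begin{theorem}[Lower bound on a strongly convex quadratic]\label{th:quad}
Let $\sigma\in(0,1)$. There is $c>0$, depending only on $\sigma$, $m$ and $\underline\lambda/\overline\lambda$, with the following property. For $\kappa\ge1$, let $T=\overline\lambda^{-1}\diag(1/\kappa,1,\dots,1)$ on $\R^{2m+4}$, with zero $x^*=0$, and let $x_0=(1,1,0,\dots,0)$. Then there is a $\sigma$-solver with which every run of \emph{Algorithm 1} satisfies
\[
\min\{\norm{x_k-x^*},\norm{y_k-x^*}\}\ge\frac{c\,d_0}{1+k/\kappa^2}\qquad\text{for all }k\ge0.
\]
\end{theorem}
\begin{proof}
We use the setting of Subsection \ref{subsec:solver}. Let $\tau_k=\tau_0/(1+\mu^2k)$, where $\tau_0\in(0,1/2]$ will be chosen below. We claim that
\begin{equation}\label{eq:claim}
\tau_ke\in W_k\qquad\text{for all }k\ge0.
\end{equation}
Note that $W_k=\{z\mid\phi_k(z)\ge0\}$ for the affine function
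\begin{equation}\label{eq:phi}
\phi_k(z)=\inner{x_k-x_0}{z-x_k}=\tfrac12\big(\norm{z-x_0}^2-r_k^2-\norm{z-x_k}^2\big),
\end{equation}
and that
\begin{equation}\label{eq:acute}
z\in W_k\quad\Longrightarrow\quad\inner{x_0-z}{x_k-z}\ge0.
\end{equation}

The claim is trivial for $k=0$. Suppose it holds up to $k$, and put $\tau=\tau_k$ and $p=\tau e$. Every $W_j$ is convex and contains $0$, so $p\in W_j$ for all $j\le k$. If $p\in X_k$, then $p\in W_{k+1}$ by \eqref{eq:basic}, and hence $\tau_{k+1}e\in W_{k+1}$.

Otherwise $p\notin H_j$ for some $j\in J_k$. With $t=\inner{y_j}e$, this reads $\mu t(\tau-t)>\norm{y_j'}^2$. Thus $0<t<\tau$ and
\begin{equation}\label{eq:vj}
\norm{v_j}^2=\mu^2t^2+\norm{y_j'}^2\le\mu^2\tau^2+\mu\tau(\tau-t).
\end{equation}
We have $p\in W_j$ and $x_0-p=(1-\tau,1,0,\dots,0)$. So \eqref{eq:acute} and Proposition \ref{pr:local}(b) give
\[
(1-\tau)(\tau-t)\le\norm{y_j'}+\sqrt2\,\norm{x_j-y_j}\le C\norm{v_j}.
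\]
Substituting this into \eqref{eq:vj} yields $\norm{v_j}\le C\mu\tau$, and consequently $\norm{x_j-p}+\norm{Tx_j}\le C\mu\tau$. Since $k\le j+m$, Proposition \ref{pr:local}(a) provides $C_1\ge1$, depending only on $\gamma$ and $m$, such that
\[
\norm{x_{k+1}-p}\le C_1\mu\tau,\qquad r_{k+1}^2-r_k^2\le C_1^2\mu^2\tau^2.
\]
By \eqref{eq:phi} and $\phi_k(p)\ge0$, it follows that $\phi_{k+1}(p)\ge-C_1^2\mu^2\tau^2$.

Choose $\tau_0=1/(4C_1^2)$. Then $\inner{x_{k+1}}e\le(1+C_1)\tau_0\le1/2$, and
\[
\tau_k-\tau_{k+1}\ge\mu^2\tau^2/(2\tau_0)=2C_1^2\mu^2\tau^2.
\]
Therefore
\[
\phi_{k+1}(\tau_{k+1}e)=\phi_{k+1}(p)+(\tau_k-\tau_{k+1})(1-\inner{x_{k+1}}e)\ge0,
\]
which proves \eqref{eq:claim}.

By \eqref{eq:claim} and \eqref{eq:acute}, $\sqrt2\norm{x_k}\ge\inner{x_0-\tau_ke}{x_k}\ge\tau_k(1-\tau_k)\ge\tau_k/2$. Finally, Proposition \ref{pr:local}(b) gives $\norm{x_k}\le\norm{y_k}+C\norm{Ty_k}\le C\norm{y_k}$.
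\end{proof}

To pass from iterates to averages, we add a coordinate that the algorithm cannot detect until the objective value is small.

\begin{theorem}[Ergodic lower bound for Algorithm 1]\label{th:erg}
Let $\sigma\in(0,1)$. There is $c>0$, depending only on $\sigma$, $m$ and $\underline\lambda/\overline\lambda$, with the following property. For every $N\ge1$ there are a convex function $g\colon\R^{2m+5}\to\R$, a point $x_0$ with $0<d_0<\infty$, and a $\sigma$-solver for $T=\partial g$, with which every run of \emph{Algorithm 1} satisfies
\[
g(y)-\min g\ \ge\ \gap(y)\ \ge\ \frac{c\,d_0^2}{\overline\lambda\sqrt N}\qquad\text{for all }y\in\aff\{x_j,y_j\mid0\le j\le N\}.
\]
\end{theorem}
\begin{proof}
Assume again that $\overline\lambda=1$. Let $Q$ be the matrix in \eqref{eq:T} with $\kappa=\sqrt N$, and let $f(z)=\inner{Qz}z/2$. Let $c_1$ be the constant in Theorem \ref{th:quad} and put $\theta=c_1^2/(8\sqrt N)$. In every run covered by that theorem,
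\begin{equation}\label{eq:level}
f(y_k)\ge\norm{y_k}^2/(2\sqrt N)\ge2\theta\qquad(k\le N).
\end{equation}
Define
\[
g(z,s)=\max\{f(z),\theta(1-s)\},\qquad(z,s)\in\R^{2m+4}\times\R,
\]
and start from $(1,1,0,\dots,0)$. The set of minimizers is $\{0\}\times[1,\infty)$. The nearest one is $z^*=(0,1)$, and $d_0=\sqrt3$.

For $k\le N$, let the solver apply \eqref{eq:rule} to the first $2m+4$ coordinates and append a zero to $y_k$ and $v_k$. Afterwards let it return exact proximal steps. By induction, the run up to iteration $N$ lies in the hyperplane $s=0$ and is a run for $Q$. By \eqref{eq:level}, $g(z,s)=f(z)$ near each $(y_k,0)$, so the triples satisfy \eqref{eq:solver} for $\partial g$.

Finally, $u=(0,-\theta)\in\partial g(z^*)$. Every point $y$ of the hyperplane $s=0$ therefore satisfies $\gap(y)\ge\inner u{y-z^*}=\theta$.
\end{proof}

We add three remarks on Theorems \ref{th:quad} and \ref{th:erg}.
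\begin{enumerate}[label=(\roman*)]
\item For a constant stepsize $\lambda$ and $\sigma>0$, Proposition \ref{pr:upper}(a) and Theorem \ref{th:erg} determine the best worst-case gap of Algorithm 1, over all parameters and all averaging rules. It is $\Theta(d_0^2/(\lambda\sqrt N))$. By \eqref{eq:cert}, no averaged triple with $\norm{y-x_0}=O(d_0)$ can be guaranteed to satisfy $\max\{\norm v,\varepsilon\}=o(1/\sqrt N)$.
\item Similarly, by Proposition \ref{pr:upper}(b) and Theorem \ref{th:quad}, the best worst-case number of iterations needed with a $\sigma$-solver to reach $\norm{x_k-x^*}\le\rho d_0$ is $\Theta(\kappa^2/\rho)$ for small $\rho$. The HPE method needs $O(\kappa\log(1/\rho))$ iterations under the same error criterion \cite{AMS16}.
\item The solver is adversarial, and $c$ deteriorates as $\sigma\to0$ or $m\to\infty$. The two theorems make no claim about exact proximal steps or unbounded memory.
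\end{enumerate}

\section{A lower bound for the strongly convergent Korpelevich and Tseng methods on matrix games}\label{sec:game}

We now turn to the game $\min_{p\in\Delta}\max_{q\in\Delta}\inner p{Aq}$, where $\Delta$ is the unit simplex of $\R^3$. It is problem \eqref{eq:prob} for $T=F+N_Z$, where $F(p,q)=(Aq,-A^\top p)$ and $N_Z$ is the normal cone of $Z=\Delta\times\Delta$. Algorithms 2 and 3 of \cite{ANGM} use \eqref{eq:source} with $\lambda=\sigma/\norm A_2$. When $w_k\in Z$, both compute $y_k=P_Z(w_k-\lambda F(w_k))$, and then
\begin{align*}
&\text{Korpelevich:}&&v_k=(w_k-\widetilde y_k)/\lambda,\qquad\varepsilon_k=\inner{v_k-F(y_k)}{\widetilde y_k-y_k},\\
&\text{Tseng:}&&v_k=F(y_k)-F(w_k)+(w_k-y_k)/\lambda,\qquad\varepsilon_k=0,
\end{align*}
where $\widetilde y_k=P_Z(w_k-\lambda F(y_k))$. Throughout this section we assume:
\begin{itemize}
\item[B.] $\sigma\in(0,1)$, $\beta_k\equiv0$, and $\{\alpha_k\}$ is a prescribed sequence in $[0,a]$, where $0<a<1$.
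\end{itemize}

The game will consist of a slow rotation and a fast one. We first study these in $\CC^2$, with its real inner product. Put
\[
\psi=\arctan\sqrt a<\pi/4,\qquad\mathcal I=\{\omega\in(0,\sigma]\mid\arctan\omega\le\pi/4-\psi\}.
\]
For $\omega\in\mathcal I$ and $\delta\ge0$, let $G(\xi,u)=(-1+i\delta\xi,\,i\omega u)$. Starting from $x_0=x_{-1}=(0,u_0)$, with $u_0\ge0$, consider \eqref{eq:source}--\eqref{eq:HW} with
\begin{equation}\label{eq:model}
y_k=w_k-G(w_k),\qquad v_k=G(y_k),\qquad\varepsilon_k=0.
\end{equation}
We write $x_k=(\xi_k,u_k)$ and $w_k=(\xi_k+b_k,\widetilde u_k)$. The second components of $y_k$ and $v_k$ are
\[
\widehat u_k=(1-i\omega)\widetilde u_k\qquad\text{and}\qquad i\omega\widehat u_k=\chi\widetilde u_k,\quad\text{where }\chi=\omega^2+i\omega.
\]

If $\delta>0$, then $G(z)=K(z-x^*)$ with $K=\diag(i\delta,i\omega)$ and $x^*=(-i/\delta,0)$. As $K$ is skew, the boundary of $H_k$ contains $x^*$. By induction, $H_k\cap W_k$ is a cone with vertex $x^*$, and
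\begin{equation}\label{eq:orth}
\inner{x_k-x_0}{x_k-x^*}=0\qquad(k\ge0).
\end{equation}

If $\delta=0$, every $v_k$ has first component $-1$. Also $x_0\notin H_0$, and $x_k-x_0$ is a nonnegative combination of $-v_0,\dots,-v_{k-1}$. Inductively, $\xi_k$ is real and positive for $k\ge1$, and $(t,0)$ is interior to $H_k\cap W_k$ for large $t$. Hence the iteration is well defined, and each $x_k$ is continuous in $(\delta,u_0)$ at points with $\delta=0$.

Our first task is to make the fast component grow to a fixed size only when $x_k$ is already far from $x_0$. Below, the constants in $O(\cdot)$ depend only on $a$ and $\omega$.

\begin{proposition}\label{pr:start}
There is $\omega\in\mathcal I$ with the following property. For every sufficiently large $R$ there are $u_0\in(0,1/R]$ and $\ell\ge1$ such that, for $\delta=0$,
\[
\xi_\ell>R,\qquad0\le\xi_\ell-\xi_{\ell-1}\le\frac2{1-a},\qquad|u_{\ell-1}|\le\frac1R,\qquad\frac\omega2\le|u_\ell|\le5.
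\]
\end{proposition}
\begin{proof}
Define
\begin{equation}\label{eq:cand}
\nu_k=\frac{\xi_k+b_k+1+\inner{\chi\widetilde u_k}{u_0}}{1+|\chi\widetilde u_k|^2},\qquad u_k^+=u_0-\nu_k\chi\widetilde u_k.
\end{equation}
If $\nu_k>0$, then $(\nu_k,u_k^+)=P_{H_k}(x_0)$. This point equals $x_{k+1}$ whenever it lies in $W_k$.

For $u_0=0$ it is interior to $W_k$, and $x_k=(t_k,0)$, where
\[
t_{k+1}-t_k=1+\alpha_k(t_k-t_{k-1})\in[1,1/(1-a)].
\]
So for fixed $k$ and $u_0\downarrow0$ we have $\xi_k\to t_k$ and $u_k/u_0\to p_k(\omega)$, where
\[
p_{-1}=p_0=1,\qquad p_{k+1}=1-t_{k+1}\chi\big((1+\alpha_k)p_k-\alpha_kp_{k-1}\big).
\]
As a polynomial in $\omega$, $p_k$ has degree $2k$ and a leading coefficient of modulus at least $k!$. By Lemma \ref{lm:poly}, we can fix $\omega\in\mathcal I$ for which $\{p_k(\omega)\}$ is unbounded.

Call $k$ \emph{regular} if
\[
\xi_k\ge R,\qquad0\le\xi_k-\xi_{k-1}\le2/(1-a),\qquad|u_k|\ge\max\{|u_{k-1}|,u_0\}.
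\]
Choose $k_0>R$ with $|p_{k_0}|>\max\{|p_{k_0-1}|,1\}$. There is $\bar u>0$ such that, for all $u_0\in(0,\bar u]$, the index $k_0$ is regular and $\xi_{k_0}|u_{k_0}|<1$.

Suppose that $k$ is regular and $\xi_k|u_k|\le1$. Then $|u_k|\le|\widetilde u_k|\le3|u_k|\le3/\xi_k$, and \eqref{eq:cand} gives $\nu_k=\xi_k+b_k+1+O(1/R)$. Since $\omega\le|\chi|\le\sqrt2$, for large $R$ we obtain
\begin{equation}\label{eq:grow}
\frac12\le\nu_k-\xi_k\le\frac2{1-a},\qquad\frac\omega2\,\xi_k|u_k|\le|u_k^+|\le5\,\xi_k|u_k|.
\end{equation}
The point $(\nu_k,u_k^+)$ lies in $W_k$, because
\[
\xi_k(\nu_k-\xi_k)+\inner{u_k-u_0}{u_k^+-u_k}\ge R/2-12/R>0.
\]
So it equals $x_{k+1}$, the index $k+1$ is regular, and $|u_{k+1}|\ge2|u_k|$.

It follows that there is a least $k_1>k_0$ such that $\xi_{k_1}|u_{k_1}|\ge1$ for some $u_0\in(0,\bar u]$. By minimality, $k_1$ is regular for every $u_0\in(0,\bar u]$. The product $\xi_{k_1}|u_{k_1}|$ is continuous in $u_0$ and tends to $0$ with $u_0$, so it equals $1$ for some $u_0$. For this value, \eqref{eq:grow} proves the proposition with $\ell=k_1+1$.
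\end{proof}

Next we show that the fast component stays bounded and bounded away from zero. The steps are then bounded and orthogonal to $x_k-x_0$, so $r_k$ grows only like $\sqrt k$.

\begin{proposition}\label{pr:trap}
There are $\omega\in\mathcal I$, $u_0\in(0,1]$ and $c_0\in(0,\omega]$ such that, for $0<\delta\le c_0$,
\[
\max\{\norm{x_k-x_0},\norm{y_k-x_0}\}\le\frac1{2\delta}\qquad\text{for all }k\le c_0^2/\delta^2.
\]
\end{proposition}
\begin{proof}
Take $\omega$ from Proposition \ref{pr:start}, and put $\vartheta=\arctan\omega$ and $B=3/(1-a)$. Choose $M_0\in(0,\omega/2)$ and then $M_1>5$ so that
\begin{equation}\label{eq:M}
M_0^2<\frac{\sin\psi}6,\qquad M_1\cos\frac\vartheta2+\frac{2(1+B)}{\omega M_0}<M_1.
\end{equation}
Consider the conditions
\begin{equation}\label{eq:inv}
\begin{gathered}
M_0\le|u_k|\le M_1,\qquad\tfrac12\le|\widetilde u_k/u_k|\le4,\qquad-\vartheta/2\le\arg(u_k/\widetilde u_k)\le\psi+\vartheta,\\
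\re b_k\ge-\tfrac12,\qquad|b_k|\le B,\qquad\re\xi_k>0,\qquad r_k\ge R.
\end{gathered}
\end{equation}
Let $R$ be large, $u_0\le1$ and $\delta>0$. We claim that if \eqref{eq:inv} holds at $k$ and $\delta r_k\le1/R$, then \eqref{eq:inv} holds at $k+1$, and
\begin{equation}\label{eq:slow}
r_{k+1}^2=r_k^2+O(1),\qquad\norm{y_k-x_k}=O(1).
\end{equation}

\emph{The projection.} By \eqref{eq:orth}, $\im\xi_k=-\delta(r_k^2+\inner{u_k-u_0}{u_0})$. Since $\re\xi_k>0$, the unit vector $n=(x_k-x_0)/r_k$ equals $(1,0)+O(1/R)$. By \eqref{eq:model},
\[
y_k-x_k=(1+b_k,\widehat u_k-u_k)+O(1/R),\qquad v_k=(-1,i\omega\widehat u_k)+O(1/R).
\]
With $h=1+\re b_k\in[1/2,1+B]$, this gives
\begin{align*}
V&:=\inner{v_k}{x_k-y_k}=h+\inner{i\omega\widehat u_k}{u_k}+O(1/R),\\
v^\perp&:=v_k-\inner{v_k}nn=(0,i\omega\widehat u_k)+O(1/R).
\end{align*}
By \eqref{eq:inv}, $|u_k|/2\le|\widehat u_k|\le6|u_k|$, and the angle $\varphi=\arg(u_k/\widehat u_k)$ satisfies
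\[
\vartheta/2\le\varphi\le\psi+2\vartheta\le\pi/2-\psi.
\]
In particular $\inner{i\omega\widehat u_k}{u_k}>0$. So for large $R$ the number $\nu=V/\norm{v^\perp}^2$ is positive and $O(1)$. The point $x_k-\nu v^\perp$ lies on the boundaries of both $H_k$ and $W_k$, and
\[
x_0-(x_k-\nu v^\perp)=\nu v_k-(r_k+\nu\inner{v_k}n)\,n
\]
is a nonnegative combination of their outer normals for large $R$. Hence $x_{k+1}=x_k-\nu v^\perp$. This proves \eqref{eq:slow} and shows that $\xi_{k+1}-\xi_k=O(1/R)$. So the second line of \eqref{eq:inv} holds at $k+1$.

\emph{The fast component.} Rotate the second coordinate so that $\widehat u_k>0$, and write $u_k=\varrho(1+i\tan\varphi)$ with $\varrho=|u_k|\cos\varphi$. Put $\tau=h/(\omega\widehat u_k\varrho)>0$ and $\alpha=\alpha_{k+1}$. Up to errors $O(1/R)$, the numbers $u_{k+1}$ and $\widetilde u_{k+1}$ equal
\[
u^+=\varrho(1-i\tau)\qquad\text{and}\qquad\widetilde u^+=\varrho\big(1-i[(1+\alpha)\tau+\alpha\tan\varphi]\big).
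\]
Since $0\le\alpha\tan\varphi\le a\cot\psi=\sqrt a$, we have $1\le|\widetilde u^+/u^+|\le3$. Moreover, $\arg(u^+/\widetilde u^+)$ lies in $[0,\pi/2)$, and its tangent is at most
\[
\frac{a\tau+\sqrt a}{1+\tau((1+a)\tau+\sqrt a)}\le\sqrt a.
\]
Thus $\arg(u^+/\widetilde u^+)\in[0,\psi]$. Finally,
\[
|u^+|^2\ge2\varrho^2\tau=\frac{2h|u_k|\cos\varphi}{\omega\widehat u_k}\ge\frac{\sin\psi}6,\qquad
|u^+|\le\varrho+\varrho\tau\le M_1\cos\frac\vartheta2+\frac{2(1+B)}{\omega M_0}.
\]
By \eqref{eq:M}, the pair $(u^+,\widetilde u^+)$ satisfies the first line of \eqref{eq:inv} with margins independent of $R$. This proves the claim.

\emph{Conclusion.} Fix $R\ge4$ large enough, and take $u_0$ and $\ell$ from Proposition \ref{pr:start}. For $\delta=0$ we have $\widetilde u_\ell/u_\ell=1+\alpha_\ell+O(1/R)$, so all inequalities in \eqref{eq:inv} hold strictly at $k=\ell$. By continuity they hold for all small $\delta>0$, and the points $x_k,y_k$ with $k\le\ell$ stay bounded as $\delta\to0$. By the claim there is $C$, independent of $\delta$, such that $r_k^2\le C(1+k)$ and $\norm{y_k-x_k}\le C$ as long as $C(1+k)\le(R\delta)^{-2}$. The proposition follows for $c_0$ small enough.
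\end{proof}

\begin{theorem}[Ergodic lower bound on matrix games]\label{th:game}
Under Assumption \emph{B} there is $c>0$, depending only on $\sigma$ and $\{\alpha_k\}$, with the following property. For every $N\ge1$ there are a nonzero $3\times3$ matrix $A$ and a completely mixed starting point $x_0\in Z$ for which \emph{Algorithms 2 and 3} of \emph{\cite{ANGM}} both satisfy
\[
\max_{q'\in\Delta}\inner p{Aq'}-\min_{p'\in\Delta}\inner{p'}{Aq}\ \ge\ \frac{c\,\norm A_2}{\sqrt N}
\qquad\text{for all }(p,q)\in\conv\{x_j,y_j\mid0\le j\le N\}.
\]
\end{theorem}
\begin{proof}
Take $\omega,u_0,c_0$ from Proposition \ref{pr:trap}, and let $\delta=c_0/\sqrt N$. Let the columns of $E\in\R^{3\times2}$ be an orthonormal basis of $\mathbf 1^\perp$, where $\mathbf 1=(1,1,1)^\top$. Set
\[
A=E\diag(\delta,\omega)E^\top+\frac\sigma3\mathbf 1\mathbf 1^\top.
\]
Then $\norm A_2=\sigma$, so $\lambda=1$. Identify $\aff Z$ isometrically with $\CC^2$ by
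\[
(\mathbf 1/3+E\mathbf p,\ \mathbf 1/3+E\mathbf q)\longmapsto\mathbf p-i\mathbf q\qquad(\mathbf p,\mathbf q\in\R^2).
\]
In these coordinates $Z$ contains the ball of radius $1/\sqrt6$ about $0$. On $\aff Z$, the vector $F(z)$ is the sum of $Kz$ and a constant vector normal to $\aff Z$. Consequently, the duality gap of $y\in Z$ is
\begin{equation}\label{eq:dg}
\max_{z\in Z}\inner{F(z)}{y-z}=\max_{z\in Z}\inner{Kz}y\ge\norm{Ky}/\sqrt6.
\end{equation}

Apply the similarity $z\mapsto s(z-x^*)$ to the run of \eqref{eq:model}, with $s>0$ chosen so that the starting point has norm $1/20$. Then $s\ge\delta/40$. Keeping the same letters for the transformed sequences, we have $y_k=w_k-Kw_k$ and $v_k=Ky_k$. By \eqref{eq:orth}, $\norm{x_k}\le1/20$. So $w_k$, $w_k-Kw_k$ and $w_k-Ky_k$ all have norm at most $3(1+\sqrt2)/20<1/\sqrt6$. The projections onto $Z$ in the two algorithms therefore only remove the normal component of $F$. Both algorithms give $y_k=w_k-Kw_k$, $v_k=Ky_k$ and $\varepsilon_k=0$, and hence generate exactly the transformed run.

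By Proposition \ref{pr:trap}, every $y\in\conv\{x_j,y_j\mid j\le N\}$ lies within $s/(2\delta)$ of the starting point $s(i/\delta,u_0)$. Its first component thus has modulus at least $s/(2\delta)\ge1/80$. Hence $\norm{Ky}\ge\delta/80$, and \eqref{eq:dg} completes the proof.
\end{proof}

Without the step \eqref{eq:source}, the averaged iterates of both methods have duality gap $O(\norm A_2/N)$ on every matrix game \cite{MS10,MS11,Nem04}. The experiments in \cite[Section 6]{ANGM} use the Tseng variant with $\sigma=0.37$ and $\beta_k\equiv0$. Theorem \ref{th:game} covers their choices $\alpha_k\equiv0$, $0.05$ and $0.10$, but not those with $\alpha_k\ge1$. It is a worst-case result and does not describe the random matrices tested there.

\appendix
\section{Auxiliary results}

The first lemma is the standard argument of \cite{SS00}.

\begin{lemma}\label{lm:wd}
\emph{Algorithm 1} is well defined and satisfies \eqref{eq:basic}.
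\end{lemma}
\begin{proof}
The definition of $T^\varepsilon$ gives $\mathcal S\subset H_j$, and $W_0=\Ha$. If $\mathcal S\subset W_k$, then $\mathcal S\subset X_k$. So $x_{k+1}$ exists and $r_{k+1}\le d_0$. The variational characterization of $P_{X_k}(x_0)$ says that $X_k\subset W_{k+1}$, which continues the induction. The remaining inequality in \eqref{eq:basic} is equivalent to $x_{k+1}\in W_k$.
\end{proof}

\begin{lemma}\label{lm:poly}
Let $p_k$ be complex polynomials of degree $2k$ whose leading coefficients have modulus at least $k!$. Then every nondegenerate real interval contains a point at which $\{p_k\}$ is unbounded.
\end{lemma}
\begin{proof}
Otherwise, by Baire's theorem, the $p_k$ are uniformly bounded on some interval of length $h>0$. By Chebyshev's bound for monic polynomials, the supremum of $|p_k|$ on that interval is at least $k!\,(h/4)^{2k}$, which tends to infinity.
\end{proof}

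\begin{thebibliography}{99}\small
\bibitem{AM20} M. M. Alves and R. T. Marcavillaca. On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. \emph{Set-Valued Var. Anal.} 28, 2020.
\bibitem{AMS16} M. M. Alves, R. D. C. Monteiro and B. F. Svaiter. Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{ANGM} M. M. Alves, J. E. Navarro Caballero, M. Geremia and R. T. Marcavillaca. A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities. arXiv:2407.03485, revised version.
\bibitem{BC01} H. H. Bauschke and P. L. Combettes. A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces. \emph{Math. Oper. Res.} 26, 2001.
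\bibitem{BN05} A. Ben-Tal and A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. \emph{Math. Program.} 102, 2005.
\bibitem{CSYZZ} K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.
\bibitem{Hau68} Y. Haugazeau. \emph{Sur les in\'equations variationnelles et la minimisation de fonctionnelles convexes}. Thesis, Universit\'e de Paris, 1968.
\bibitem{JY26} R. Jiang and T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.
\bibitem{Lan15} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.} 149, 2015.
\bibitem{MS10} R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. \emph{SIAM J. Optim.} 20, 2010.
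\bibitem{MS11} R. D. C. Monteiro and B. F. Svaiter. Complexity of variants of Tseng's modified F-B splitting and Korpelevich's methods for hemivariational inequalities with applications to saddle-point and convex optimization problems. \emph{SIAM J. Optim.} 21, 2011.
\bibitem{Nem04} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.} 15, 2004.
\bibitem{NY83} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes07} Yu. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. \emph{Math. Program.} 109, 2007.
\bibitem{Pan15} C. H. J. Pang. First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247, 2015.
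\bibitem{SS99} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.} 7, 1999.
\bibitem{SS00} M. V. Solodov and B. F. Svaiter. Forcing strong convergence of proximal point iterations in a Hilbert space. \emph{Math. Program.} 87, 2000.
\end{thebibliography}
\end{document}
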